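# Kernel density estimation on the torus in unknown coordinates: exact learning curves and sharp sample size thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density $g(A\theta)$ on the $d$-dimensional torus from $n$ observations. Here $g$ is any fixed density of finite entropy on an $r$-dimensional torus, and $A$ is an unknown integer matrix from a regular family of size $e^L$. Regular families include selections of $r$ angles among very many, bounded integer combinations of many angles, and automorphisms of a fixed torus with entries below a growing bound. When $n/L$ tends to a positive limit other than at most $r$ critical values, we find the limit of the least Kullback–Leibler risk, averaged over the family. It is an explicit staircase, and it gives the exact sample size at which consistent estimation becomes possible. We then tune a von Mises kernel estimator by likelihood cross-validation, with $\rho$ times a winding penalty. For $\rho>1$, away from the corresponding critical values, it has the same $L_1$ limit as the Bayes estimator that knows $g$ and receives $n/\rho$ observations. For $\rho<1$ and $d=O(n)$ it is inconsistent, whatever the sample.

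**Key words and phrases:** Bandwidth matrix, dimension reduction, equivariance, high-dimensional torus, likelihood cross-validation, minimal penalty, phase transition, von Mises kernel, winding

## 1. Introduction

A *toroidal* observation is a vector of $d$ angles, that is, a point of $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Examples are the dihedral angles of a protein or RNA backbone and the phases of coupled oscillators. The structure of such data need not be aligned with the recorded angles. Two oscillators may lock so that $2\theta_1-5\theta_2$ is nearly constant, although each phase is uniform.

Di Marzio et al. (2011) developed kernel density estimation on $\mathbb T^d$ using product kernels, with one concentration parameter for each recorded angle. They singled out as a goal the high-dimensional tori that arise from NMR replicates. Later theory covers products of spheres (García-Portugués and Meilán-Vila, 2024) and weighted smoothness classes in high dimension (Kazashi and Nobile, 2023). It too takes the coordinates as given.

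In Euclidean space one would let the data choose a linear map, through a full bandwidth matrix (Duong and Hazelton, 2005) or a projection (Samarov and Tsybakov, 2007). On the torus the linear maps are integer matrices, and a subtorus that winds often enough passes close to every observation. This is a recognized obstacle to dimension reduction. Kent and Mardia (2015) allow at most one winding, Eltzner et al. (2018) deform the torus into a sphere, and Marsland et al. (2019) treat the integer matrix as a model to be selected.

In this paper we determine how much winding, and how many angles, a sample can support. The density is $g(A\theta)$, with $g$ a fixed density of finite entropy on $\mathbb T^r$, and $A$ is drawn from a regular family (Definition 4) of $e^L$ integer matrices. When $A$ is an automorphism, this is an arbitrary density of finite entropy recorded in unknown coordinates. When $d\gg r$, it is a density on a high-dimensional torus that depends on a few combinations of the angles.

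To each subspace $V$ of $\mathbb Q^r$ correspond a marginal $g_V$, its divergence $D(V)$ from uniformity, and the fraction $h(V)$ of the information in $A$ that is needed to locate it. If $n/L\to t>0$, and $t$ is not one of at most $r$ critical values, then the least average Kullback–Leibler risk tends to

$$\mathsf{KL}(g\,\|\,g_{V(t)}),\qquad V(t)=\text{the smallest maximizer of }\ tD(V)-h(V).$$

Thus the density is learned in at most $r$ abrupt steps, and nothing is gained to first order between them. A kernel estimator that knows neither $g$, $r$ nor the family climbs the same steps, at sample sizes larger by a factor as close to one as we please.

General results on penalization and aggregation (Barron and Cover, 1991; Yang and Barron, 1999; Catoni, 2004) bound the price of not knowing $A$ by a multiple of $L/n$. They do not decide whether consistency is possible when $n\asymp L$.

Sharp thresholds are known for support recovery in specified observation models (Scarlett and Cevher, 2017), and all-or-nothing transitions are known for sparse regression and noiseless channels (Reeves et al., 2019; Niles-Weed and Zadik, 2021). For regression on Gaussian covariates there are exact Bayes risks (Barbier et al., 2019) and staircase phenomena (Troiani et al., 2024; Defilippis et al., 2026; Nguyen and Barbier, 2026). We know of no corresponding result for toroidal densities. Here the steps range over infinitely many rational subspaces, the converse must hold for every $g$ of finite entropy, and the estimator must find $g$ as well as $A$.

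Section 2 introduces the kernels and the penalty, and Section 3 the estimator. Section 4 describes the model and four regular families. Section 5 contains the main results, Theorems 1 and 2, and their consequences. Section 6 shows that the multiplier of the penalty cannot be taken below one, and Section 7 gives an exact minimax constant when $L=o(n)$. Section 8 works out examples and states the limits of the theory. Proofs are in the Appendix.

## 2. Oriented toroidal kernels

Densities, integrals and norms refer to the uniform *probability* measure, so the uniform density is $1$. We write $|B|$ for the largest modulus of an entry of $B$. An integer $k\times d$ matrix of rank $k$ maps the uniform law on $\mathbb T^d$ to the uniform law on $\mathbb T^k$. For $\boldsymbol\kappa\in[0,\infty)^k$, the product von Mises kernel is

$$K_{\boldsymbol\kappa}(y)=\prod_{s=1}^k \frac{\exp(\kappa_s\cos y_s)}{\mathcal I_0(\kappa_s)} .$$

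**Definition 1. (Oriented kernel)** *An orientation is an integer $k\times d$ matrix $B$ of rank $k$, where $0\le k\le d$. The associated kernel is $\theta\mapsto K_{\boldsymbol\kappa}(B\theta)$. For $k=0$ the matrix is empty and the kernel is $1$.*

The choice $B=I$ gives the von Mises kernel of Di Marzio et al. (2011). In general $B^{\mathsf T}\mathsf{diag}(\boldsymbol\kappa)B$ plays the part of an inverse bandwidth matrix. We charge each orientation the shortest of three description lengths.

**Definition 2. (Winding penalty)** *Let $B$ have $k\geq1$ rows and $z$ nonzero columns. Let $l\ge1$ be the least integer with $|B|\le 2^l$, and put $\Lambda=(2^{l+1}+1)^k$. Define*

- *$p_1=d\log\Lambda$;*
- *$p_2=\log\#\{B'\in GL_d(\mathbb Z):|B'|\le2^l\}$ if $B\in GL_d(\mathbb Z)$, and $p_2=\infty$ otherwise;*
- *$p_3=\log\#\{\text{distinct column permutations of }B\}+(\Lambda+2)\log(z+1)$.*

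*Then $\mathsf{pen}(B)=\min(p_1,p_2,p_3)+2\log(l+1)+k+1$. The empty matrix has penalty $1$.*

**Lemma 1.** *For every $d$, $\sum_B e^{-\mathsf{pen}(B)}\le1$.*

*Proof.* See Appendix. □

## 3. The estimator

Given observations $\Theta_1,\dots,\Theta_n$, put

$$\hat\gamma(y)=\frac1n\sum_{i=1}^nK_{\boldsymbol\kappa}(y-B\Theta_i),\qquad \hat f(\theta;B,\boldsymbol\kappa)=\hat\gamma(B\theta).$$

Let $\mathsf{LCV}[B,\boldsymbol\kappa]=n^{-1}\sum_i\log\hat f_{-i}(\Theta_i;B,\boldsymbol\kappa)$, where $\hat f_{-i}$ is computed without $\Theta_i$. We call $(B,\boldsymbol\kappa)$ *admissible* if

$$k\le\log\log n,\qquad \prod_{s=1}^k(1+\kappa_s)^{1/2}\le b_n:=n\,e^{-\sqrt{\log n}} .$$

No bound is placed on the entries of $B$.

**Definition 3. (Selected estimator)** *For $\rho>0$, let $(\hat B,\hat{\boldsymbol\kappa})$ maximize*

$$\mathsf{LCV}[B,\boldsymbol\kappa]-\frac\rho n\,\mathsf{pen}(B) \tag{3.1}$$

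*over admissible pairs, and put $\hat f_\rho=\hat f(\cdot\,;\hat B,\hat{\boldsymbol\kappa})$. Ties are broken by a fixed enumeration of the orientations, and then lexicographically in $\boldsymbol\kappa$.*

The function $\mathsf{LCV}$ is bounded above on admissible pairs. By Lemma 1 only finitely many orientations can compete with the empty one, so the maximum exists.

**Lemma 2.** *For large $n$ the following hold, uniformly over samples and admissible pairs.*

*i) $\hat\gamma\le K_{\boldsymbol\kappa}(0)\le n$, and $|\partial_s\log(\hat\gamma+1/n)|\le2(\kappa_s\log n)^{1/2}$.*

*ii) There are nonrandom finite sets $\mathcal Q_k$ of densities on $\mathbb T^k$, with $\max_k\log\#\mathcal Q_k=o(n)$, such that $\sup|\log q-\log(\hat\gamma+1/n)|=o(1)$ for some $q\in\mathcal Q_k$. This $q$ is a measurable function of $\boldsymbol\kappa$ and of the unordered points $B\Theta_i$.*

*Proof.* See Appendix. □

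## 4. Marginals and families of coordinates

Write $\mathsf{KL}(f\|q)=\int f\log(f/q)$ and $\mathsf{Ent}(f)=\int f\log f$. Shannon entropy and mutual information are denoted by $H$ and $I$. The Fourier coefficients of $f$ are $c_j(f)$, and its *frequencies* are the integer row vectors $j$ with $c_j(f)\ne0$.

Fix $r\ge1$ and a density $g$ on $\mathbb T^r$ with $D:=\mathsf{Ent}(g)<\infty$. For an integer $r\times d$ matrix $A$ of rank $r$, put $f_A(\theta)=g(A\theta)$. Under $f_A$, the vector $A\Theta$ has density $g$.

For each subspace $V\subset\mathbb Q^r$, fix a matrix $P_V$ whose rows are a basis of $V\cap\mathbb Z^r$, with $P_{\mathbb Q^r}=I$. Let $E_V$ be conditional expectation given $P_Vy$ under the uniform law. It deletes the Fourier coefficients outside $V$. Put

$$g_V=E_Vg,\qquad D(V)=\mathsf{Ent}(g_V),\qquad A_V=P_VA .$$

Then $g_V(A\theta)=\gamma_V(A_V\theta)$, where $\gamma_V$ is the density of $P_VY$ for $Y\sim g$. Moreover $\mathsf{KL}(g\|g_V)=D-D(V)$.

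Let $\mathcal A_n$ be a finite set of such matrices $A$, where $d$ may depend on $n$, and suppose that $L=\log\#\mathcal A_n\to\infty$. Unless stated otherwise, $A$ is uniform on $\mathcal A_n$, the $\Theta_i$ are independent with density $f_A$ given $A$, and expectations cover both. Put $\pi_V(a)=\mathsf P(A_V=a)$.

**Definition 4. (Regular family)** *The sequence $\mathcal A_n$ is regular with profile $h$ if, for every fixed $V$ and every $\eta>0$,*

*i) $\mathsf P\{\pi_V(A_V)>e^{-(h(V)-\eta)L}\}\to0$;*

*ii) $\limsup \mathsf E[\mathsf{pen}(A_V)]/L\le h(V)$.*

Lemma 1 gives $H(A_V)\le\mathsf E[\mathsf{pen}(A_V)]$. Hence a regular family satisfies

$$H(A_V)/L\to h(V), \tag{4.1}$$

and in particular $h(\{0\})=0$ and $h(\mathbb Q^r)=1$.

**Proposition 1.** *The following families are regular.*

*I. (Selected angles) The rows of $A$ are distinct coordinate vectors, and $d\to\infty$. Here $h(V)$ is the number of nonzero columns of $P_V$, divided by $r$.*

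*II. (Bounded combinations) $\mathcal A_n$ consists of the column permutations of a matrix of rank $r$ with uniformly bounded entries. Also $d\to\infty$, and the empirical law of the columns converges to that of a nonconstant random vector $X$. Here $h(V)=H(P_VX)/H(X)$.*

*III. (Large entries) $\mathcal A_n$ consists of all matrices of rank $r$ with $|A|\le M$, where $M\to\infty$ and $d\ge r$ is arbitrary. Here $L\sim rd\log M$ and $h(V)=\dim V/r$.*

*IV. (Changes of coordinates) $d=r\ge2$ is fixed, $\mathcal A_n=\{A\in GL_d(\mathbb Z):|A|\le M\}$, and $M\to\infty$. Here $L\sim d(d-1)\log M$ and $h(V)=\min(\dim V,d-1)/(d-1)$.*

*Proof.* See Appendix. □

For a regular family define

$$\Phi(t)=\sup_V\{tD(V)-h(V)\},\qquad t>0 .$$

**Lemma 3.** *The supremum is attained, and there is a smallest maximizer $V(t)$. If $t<t'$ then $V(t)\subset V(t')$. If the frequencies of $g$ span $\mathbb Q^r$, then*

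$$t^*:=\sup_{V\ne\mathbb Q^r}\frac{1-h(V)}{\mathsf{KL}(g\|g_V)} \tag{4.2}$$

*is finite and positive, $V(t)=\mathbb Q^r$ for $t>t^*$, and $V(t)\neq\mathbb Q^r$ for $t<t^*$.*

*Proof.* See Appendix. □

Therefore $V(\cdot)$ is locally constant except at no more than $r$ points, which we call *critical*. Near any other point $t$, the function $\Phi$ is affine with slope $D(V(t))$.

## 5. Asymptotic properties

Throughout this section $g$ has finite entropy and $\mathcal A_n$ is regular. We first find the best that any method can do. The estimators $\tilde f$ below are arbitrary densities computed from the sample, and they may use $g$ and $\mathcal A_n$.

**Theorem 1.** *Let $n/L\to t\in(0,\infty)$, where $t$ is not critical, and put $V=V(t)$. Then*

$$\inf_{\tilde f}\mathsf E\,\mathsf{KL}(f_A\|\tilde f)\to\mathsf{KL}(g\|g_V).$$

*The minimizing estimator $\bar f$, which is the posterior mean of $f_A$, satisfies $\mathsf E\|\bar f-g_V\circ A\|_1\to0$. Moreover*

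$$\liminf\ \inf_{\tilde f}\mathsf E\|\tilde f-f_A\|_1\ge\tfrac12\|g-g_V\|_1 .$$

*Proof.* See Appendix. □

The kernel estimator, which uses only the sample, follows the same curve.

**Theorem 2.** *Let $\rho>1$ and $n/L\to t\in(0,\infty)$. Suppose that $t/\rho$ is not critical, and put $V=V(t/\rho)$. Then*

$$\mathsf E\|\hat f_\rho-g_V\circ A\|_1\to0,$$

*and for every $\varepsilon\in(0,1)$,*

$$\limsup\mathsf E\,\mathsf{KL}\big(f_A\,\big\|\,(1-\varepsilon)\hat f_\rho+\varepsilon\big)\le\mathsf{KL}(g\|g_V)-\log(1-\varepsilon).$$

*Proof.* See Appendix. □

If $t$ is not critical, then $V(t/\rho)=V(t)$ for all $\rho$ close enough to one, and nothing is lost to first order. In families I and II, relabelling the angles at random before estimating makes the risk the same for every $A\in\mathcal A_n$. For these families both theorems are therefore also statements about the maximum risk.

**Corollary 1.** *Suppose that the frequencies of $g$ span $\mathbb Q^r$. If $\limsup n/L<t^*$, then $\inf_{\tilde f}\mathsf E\|\tilde f-f_A\|_1$ is bounded away from zero for large $n$. If $n/L\to t\in(t^*,\infty)$, then $\mathsf E\|\hat f_\rho-f_A\|_1\to0$ for every $\rho\in(1,t/t^*)$.*

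*Proof.* For the first claim, enlarge the sample so that $n/L$ tends to a noncritical value below $t^*$, and apply Theorem 1 and Lemma 3. The second claim follows from Theorem 2 and Lemma 3. □

Above the threshold $t^*L$, one further step removes $d$ and $L$ from the rate of convergence.

1. Set aside $\lceil\sqrt n\rceil$ observations, with empirical Fourier coefficients $\tilde c_j$. Compute $\hat f_\rho$ from the others.
2. List the $j\ne0$ for which both $|c_j(\hat f_\rho)|$ and $|\tilde c_j|$ are at least $1/\log n$, in decreasing order of $|\tilde c_j|$.
3. Let the rows of $J_0$ be the shortest initial segment that generates the same group as the whole list.
4. Put $\hat A=XJ_0$, where the integer matrix $X$ makes the rows of $\hat A$ a basis of that group, and $|X|$ is as small as possible.

**Theorem 3.** *Suppose that the frequencies of $g$ generate $\mathbb Z^r$, that $\rho>1$, and that $n/L\to t\in(\rho t^*,\infty)$. There is a finite set $\mathcal U\subset GL_r(\mathbb Z)$, depending only on $g$, such that $\mathsf P(\hat A\in\mathcal UA)\to1$.*

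*Suppose also that $g$ has square integrable weak derivatives of order two. Take every $\kappa_s=n^{2/(4+k)}$, where $k$ is the number of rows of $\hat A$. Then*

$$\|\hat f(\cdot\,;\hat A,\boldsymbol\kappa)-f_A\|_2^2=O_P\big(n^{-4/(4+r)}\big).$$

*Proof.* See Appendix. □

This is the rate that Di Marzio et al. (2011, Section 7) obtain on $\mathbb T^r$ when the coordinates are known.

In Euclidean space, sphering the data makes a kernel estimator equivariant under linear changes of coordinates. Nothing of the kind is possible on the torus. Call $\tilde f$ *equivariant* if $\tilde f(A\theta;A\Theta_1,\dots,A\Theta_n)=\tilde f(\theta;\Theta_1,\dots,\Theta_n)$ for all $A\in GL_d(\mathbb Z)$.

**Corollary 2.** *Let $d\ge2$, and let the sample come from a density $g$ of finite entropy on $\mathbb T^d$. Every sequence of equivariant estimators satisfies $\liminf\mathsf E\|\tilde f-g\|_1\ge\frac12\|g-1\|_1$.*

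*Proof.* The risk is the same at every $f_A$ with $A\in GL_d(\mathbb Z)$. Use family IV, with $M$ chosen so that $n/L\to t>0$ and $tD<1/(d-1)$. Then $V(\cdot)=\{0\}$ near $t$, and Theorem 1 applies. □

## 6. Selection of the penalty

Theorem 2 allows every multiplier above one. Every multiplier below one fails, so $\mathsf{pen}$ is a minimal penalty in the sense of Birgé and Massart (2007).

**Theorem 4.** *Let $0\le\rho<1$ and $d=O(n)$. Let $\hat f$ correspond to any admissible pair for which (3.1) is within $1$ of its supremum. For every fixed density $g$, every sequence of matrices $A$ of rank $r$, and every sequence of samples,*

$$\liminf\|\hat f-f_A\|_1\ge2(1-\rho).$$

*Proof.* See Appendix. □

In particular, unpenalized likelihood cross-validation over oriented kernels has asymptotically the largest possible $L_1$ error, even for $d=2$ and a smooth positive density.

## 7. Minimax bounds

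For a fixed $g$ as in Theorem 3, the unknown matrix does not affect the rate once the threshold is passed. Over a smoothness class it has a price, which we can find exactly. Let $\mathcal H$ be the set of densities $g\ge1/2$ on $\mathbb T^r$ whose Hölder norm of order $\beta>0$ is at most a constant $R>1$.

**Theorem 5.** *Let $\mathcal A_n$ be regular with $\inf_{V\ne\{0\}}h(V)>0$, as in families I, III and IV. If $L=o(n)$ and $L/n^{r/(2\beta+r)}\to\infty$, then*

$$\inf_{\tilde f}\ \sup_{g\in\mathcal H,\,A\in\mathcal A_n}\mathsf E_{g,A}\,\mathsf{KL}(f_A\|\tilde f)=(1+o(1))\,\frac Ln .$$

*Here the expectation is over the sample only, and $\tilde f$ does not know $g$.*

*Proof.* See Appendix. □

In this range the minimax price of an unknown coordinate system on $\mathbb T^d$ is thus $d(d-1)n^{-1}\log M$.

## 8. Examples and scope

Let $g$ be a product of circular densities whose divergences from uniformity are $D_1\ge\dots\ge D_r>0$. Take family I, family III, or family II with $X$ uniform on $\{-1,0,1\}^r$.

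If $\dim V=k$, then $h(V)\ge k/r$ in each case. Also $D(V)\le D_1+\dots+D_k$, by (A.2) below applied to $V$ and a complementary coordinate subspace. Both bounds are equalities for the span of the first $k$ coordinates. Hence the $s$th combination of angles is learned at $n\sim L/(rD_s)$, and the limiting risk is the sum of the $D_s$ not yet learned.

A von Mises factor with concentration $\nu$ has $D_s=\nu\,\mathcal I_1(\nu)/\mathcal I_0(\nu)-\log\mathcal I_0(\nu)$. For $\nu=1$, the value in the simulations of Di Marzio et al. (2011), this is about $0.2105$. If all factors have $\nu=1$, the threshold is about $4.75\log d$ observations in family I and $5.22\,d$ in family II.

For family IV with $d=2$, we have $h(V)=1$ for every $V\neq\{0\}$. Every nonuniform bivariate density of finite entropy therefore has a single step, at $n\sim2\log M/D$. Below it the uniform density is asymptotically the best estimate in Kullback–Leibler risk. Above it $\hat f_\rho$ is consistent for $\rho>1$ close enough to one.

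The results are asymptotic, with $r$ fixed. They do not cover the critical values or the multiplier $\rho=1$. For families III and IV, Theorems 1–3 concern a matrix drawn at random from the family, and not the worst one. Finally, maximizing (3.1) is a discrete search for which we offer no fast algorithm. Closely related hidden-frequency problems underlie lattice cryptography (Regev, 2004).

## Appendix

Write $\Theta^m=(\Theta_1,\dots,\Theta_m)$, and let $\mathsf{Ent}(X|Y)$ be the expected value of $\mathsf{Ent}$ of the conditional density of $X$ given $Y$. This quantity is nonnegative and obeys the chain rule. It also satisfies

$$\mathsf{Ent}(X|Y,Z)-\mathsf{Ent}(X|Y)=I(X;Z|Y). \tag{A.1}$$

*Gibbs' inequality* is the bound $\int f\log q\le\mathsf{Ent}(f)$ for $q\geq 0$ with $\int q\le1$, or its discrete analogue. The letters $c$ and $C$ denote positive constants.

**Proof of Lemma 1** Fix $k$ and $l$. The sums of $e^{-p_1}$ and of $e^{-p_2}$ are each at most $1$. There are at most $(z+1)^\Lambda$ permutation classes with $z$ nonzero columns, so the sum of $e^{-p_3}$ is at most $\sum_{z\ge1}(z+1)^{-2}<1$. The total is at most

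$$e^{-1}+3\sum_{l\ge1}(l+1)^{-2}\sum_{k\ge1}e^{-k-1}<1.\qquad\square$$

**Proof of Lemma 2** On $[-\pi,\pi]$ we have $2y^2/\pi^2\le1-\cos y\le y^2/2$. Hence the univariate kernel satisfies $K_\kappa(0)\asymp(1+\kappa)^{1/2}$ and $\kappa^{1/2}\int|y|K_\kappa\le C$. It follows that $K_{\boldsymbol\kappa}(0)\le C^kb_n\le n$ for large $n$.

Write $K=K_{\boldsymbol\kappa}(y)=K_{\boldsymbol\kappa}(0)e^{-x^2}$, where $x\geq0$ and $x^2=\sum_s2\kappa_s\sin^2(y_s/2)$. Then

$$|\partial_s\log(K+1/n)|=\kappa_s|\sin y_s|\frac K{K+1/n}\le(2\kappa_s)^{1/2}x\min(1,n^2e^{-x^2})\le2(\kappa_s\log n)^{1/2}.$$

A bound on logarithmic derivatives passes to averages, which proves *i)*.

Round each $\kappa_s$ down to a multiple of $1/n$. Since $|\partial\log K/\partial\kappa_s|\le2$, this changes $\log(\hat\gamma+1/n)$ by at most $2k/n$. Next round the $s$th coordinate of each $B\Theta_i$ to a regular grid of $\lceil(1+\kappa_s)^{1/2}\log n\rceil$ points. By the last display, the further change is at most $2\pi k/\sqrt{\log n}$. If $\gamma'$ is the rounded estimate, put $q=(\gamma'+1/n)/(1+1/n)$.

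There are at most $(n^3+1)^k$ rounded vectors $\boldsymbol\kappa$. For each of them the grid has at most $(2\log n)^kb_n$ points, and each point carries a count between $0$ and $n$. Therefore

$$\log\#\mathcal Q_k\le k\log(n^3+1)+(2\log n)^kb_n\log(n+1)=o(n),$$

uniformly in $k\le\log\log n$. □

**Proof of Proposition 1** The case $V=\{0\}$ is trivial. Put $k=\dim V\geq 1$.

*Families I and II.* The matrix $A_V$ is uniform on its own class of column permutations, and its entries are bounded.

In family I this class has size of order $d^z$, where $z$ is the number of nonzero columns of $P_V$. The penalty exceeds the logarithm of this size by at most a constant, and $L\sim r\log d$.

In family II the size is a multinomial coefficient, equal to $\exp\{dH(P_VX)+o(d)\}$. The penalty exceeds its logarithm by at most $O(\log d)$, and $L\sim dH(X)$.

*Family III.* Among all matrices with $|A|\le M$, a proportion at most $r/(2M+1)$ has a vanishing first minor. So $L\sim rd\log M$. The matrix $P_V$ has an invertible $k\times k$ submatrix, so $A_V$ and a suitable set of $r-k$ rows determine $A$. Thus $\pi_V\le2(2M+1)^{-kd}$ for large $M$, which gives *i)*. Since $|A_V|\le CM$, the term $p_1$ gives *ii)*.

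*Family IV.* By Duke et al. (1993, Example 1.6), the number of matrices in $SL_d(\mathbb Z)$ of Euclidean norm at most $M$ is asymptotic to a positive constant times $M^{d(d-1)}$. Hence $\#\mathcal A_n\asymp M^{d(d-1)}$. Condition *ii)* follows from $p_1$ if $k<d$, and from $p_2$ if $k=d$. Condition *i)* is trivial for $k=d$.

Let $k<d$, and complete the rows of $P_V$ to a matrix $U\in GL_d(\mathbb Z)$. Let $\Delta(Y)$ be the $(d-1)$-dimensional volume spanned by the first $d-1$ rows of $Y$. Call $A$ *bad* if $\Delta(UA)\le M^{d-1}/\log M$.

We show that bad matrices are rare. Choose a small neighbourhood $\mathcal O$ of $I$ among the real matrices, so that $I$ is the only integer matrix in $\mathcal O\mathcal O^{-1}$. The sets $UA\mathcal O$ are disjoint and have equal Lebesgue measure. For bad $A$ they lie in

$$\{Y:|Y|\le CM,\ |\det Y|\le C,\ \Delta(Y)\le CM^{d-1}/\log M\}.$$

Given the first $d-1$ rows of $Y$, the last row lies in a slab of width $2C/\Delta(Y)$, and so in a set of measure at most $CM^{d-1}/\Delta(Y)$. After rescaling the first rows by $M$, we find that the displayed set has measure at most

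$$CM^{d(d-1)}\int_{|Z|\le C,\ \Delta(Z)\le C/\log M}\Delta(Z)^{-1}\,dZ .$$

The volume $\Delta(Z)$ is the product of the distances from each row to the span of the previous rows. These spans have codimension at least two, so $1/\Delta$ is locally integrable. The integral therefore tends to zero, and $\mathsf P(\text{bad})\to0$.

Given the first $d-1$ rows of $UA$, its last row lies in one of two cosets of the lattice that they generate. By packing fundamental parallelepipeds, there are at most $CM^{d-1}/\Delta(UA)$ choices for it. Given $A_V$, there are at most $(CM)^{d(d-1-k)}$ choices for the intermediate rows. Hence, for every $a$,

$$\mathsf P(\text{not bad},\,A_V=a)\le b:=CM^{-dk}\log M .$$

Summing over the $a$ with $\pi_V(a)>bM^\eta$ gives $\mathsf P\{\pi_V(A_V)>bM^\eta\}\le\mathsf P(\text{bad})+M^{-\eta}$. This proves *i)*. □

**Proof of Lemma 3** The pair $(A_V,A_{V'})$ determines $A_{V+V'}$, and each member of the pair determines $A_{V\cap V'}$. By (4.1) and submodularity of entropy, $h$ is nondecreasing and

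$$h(V+V')+h(V\cap V')\le h(V)+h(V').$$

The function $D(\cdot)$ is nondecreasing by Jensen's inequality. Since $E_{V'}g_V=g_{V\cap V'}$, the function $g_Vg_{V'}/g_{V\cap V'}$ has integral at most one, with the convention $0/0=0$. Gibbs' inequality for $g_{V+V'}$ gives

$$D(V+V')+D(V\cap V')\ge D(V)+D(V'). \tag{A.2}$$

Any sequence $V_j$ has a subsequence along which, for each $u\in\mathbb Q^r$, the statement $u\in V_j$ is eventually true or eventually false. The vectors of the first kind form a subspace $V$, and $V\subset V_j$ eventually. Approximation by trigonometric polynomials shows that $g_{V_j}\to g_V$ in $L_1$.

The functions $g_{V_j}\log g_{V_j}$ lie between $-1$ and $E_{V_j}(g\log g)$, so they are uniformly integrable. Thus $D(V_j)\to D(V)$, while $h(V)\le h(V_j)$ eventually. It follows that the supremum defining $\Phi(t)$ is attained, as is $\sup_{V\ne\mathbb Q^r}D(V)$.

We now use the argument of Topkis (1978). Put $F_t=tD-h$, and let $V$ and $V'$ be maximizers at $t\le t'$. The inequalities above give

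$$F_t(V\cap V')+F_{t'}(V+V')\ge F_t(V)+F_{t'}(V')+(t'-t)\{D(V+V')-D(V')\}.$$

So $V\cap V'$ maximizes $F_t$. Taking $t'=t$ shows that a maximizer of least dimension is the smallest one. Taking $t'>t$ gives the inclusion.

If the frequencies span $\mathbb Q^r$, then $D(V)<D$ for every proper $V$. The denominators in (4.2) are then bounded away from zero, and $V=\{0\}$ gives $t^*\ge1/D$. Comparing $F_t(V)$ with $F_t(\mathbb Q^r)=tD-1$ proves the last claims. □

The next three lemmas concern

$$e_m=\mathsf{Ent}(\Theta^m),$$

where $\Theta^m$ has the mixture density $\mathsf E\prod_{i\le m}f_A(\theta_i)$. Bounding the entropy of such a mixture is a problem of channel resolvability (Han and Verdú, 1993), and the use of $L_p$ norms with $p$ near one follows Hayashi (2006). The additional difficulty here is that different matrices may share many integer combinations of their rows.

**Lemma 4.** *Let the density $g$ be a trigonometric polynomial of degree at most $N\geq1$ in each variable. Let $\mathcal V$ be the finite set of subspaces spanned by sets of its frequencies. Let $\mathcal E$ be an event determined by $A$, with $\mathsf P(\mathcal E)\ge1/2$, and suppose that $\mathsf P(\mathcal E,A_V=a)\le\beta_V$ for all $a$ and all $V\in\mathcal V$. Then, for $m\ge1$, $1<p\le2$ and $p'=p/(p-1)$,*

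$$e_m\le\max_{V\in\mathcal V}\big\{mp'\log\|g_V\|_p+\log\beta_V\big\}+Cp'\log(m+1)+\mathsf P(\mathcal E^c)\,mD,$$

*where $C$ depends only on $r$ and $N$.*

*Proof.* We decompose $g^{\otimes m}$ according to subspaces, and bound the average over $A$ of each piece by interpolation.

*The decomposition.* Let $\mathsf D_a(y)=\sum_{|u|\le a}e^{iuy}$. With $a=mN$, put

$$w(y)=\prod_{s=1}^r\frac{\mathsf D_a(y_s)\,\mathsf D_{a+N}(y_s)}{2a+1}.$$

This de la Vallée Poussin kernel has degree $N'=(2m+1)N$. Its Fourier coefficients lie in $[0,1]$, and they equal one for $|u|\le N$. By the Cauchy–Schwarz inequality, $\|w\|_1\le(1+1/m)^{r/2}$. Hence convolution with $w^{\otimes m}$, denoted by $W$, has norm at most $e^{r/2}$ on $L_1((\mathbb T^r)^m)$.

Index the characters of $(\mathbb T^r)^m$ by integer $m\times r$ matrices $J$, whose $i$th row is the frequency in the $i$th variable. Let $\omega(J)$ be the multiplier of $W$. Let $W_V$ have multiplier $\omega(J)$ if the row space of $J$ equals $V$, and $0$ otherwise. Comparing Fourier coefficients gives

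$$g^{\otimes m}=\sum_{V\in\mathcal V}W_V\big(g_V^{\otimes m}\big). \tag{A.3}$$

Define the averaging operator

$$(\mathcal TF)(\theta_1,\dots,\theta_m)=\mathsf E\big[1_{\mathcal E}\,F(A\theta_1,\dots,A\theta_m)\big],$$

where the expectation is over $A$. Put $\Gamma=(2N'+1)^{r^2}$.

*The $L_1$ bound.* At most $\Gamma$ of the operators $W_V$ are nonzero, and $\sum_{V'\subset V}W_{V'}=E_V^{\otimes m}W$. The operators $E_V^{\otimes m}$ and $\mathcal T$ are $L_1$ contractions. Induction on $\dim V$ gives

$$\|\mathcal TW_V\|_{1\to1}\le\|W_V\|_{1\to1}\le e^{r/2}(1+\Gamma)^r .$$

*The $L_2$ bound.* In the bases of characters, $\mathcal TW_V$ has entries $\omega(J)\,\mathsf P(\mathcal E,JA=Z)$. Here $Z$ is an integer $m\times d$ matrix, and $J$ has row space $V$ and $|J|\le N'$. For fixed $J$, the entries sum to at most one. Each entry is at most $\beta_V$, because the equation $JA=Z$ determines $A_V$.

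Now fix $Z$. Since $A$ has rank $r$, the equation $JA=Z$ forces $J$ and $Z$ to have the same column space in $\mathbb Q^m$. This space has dimension at most $r$, so it projects injectively onto some set of at most $r$ coordinates. It therefore contains at most $(2N'+1)^r$ integer vectors with entries bounded by $N'$. Thus at most $\Gamma$ matrices $J$ give a nonzero entry for this $Z$. Schur's test yields

$$\|\mathcal TW_V\|_{2\to2}\le(\Gamma\beta_V)^{1/2}.$$

*Interpolation.* By the Riesz–Thorin theorem, $\|\mathcal TW_V\|_{p\to p}\le(m+1)^C\beta_V^{1/p'}$. The density of $\Theta^m$ given $\mathcal E$ is $G=\mathcal T(g^{\otimes m})/\mathsf P(\mathcal E)$. From (A.3), with a larger $C$,

$$\|G\|_p\le(m+1)^C\max_{V\in\mathcal V}\beta_V^{1/p'}\|g_V\|_p^m .$$

Jensen's inequality gives $\mathsf{Ent}(G)\le p'\log\|G\|_p$. Convexity gives $e_m\le\mathsf{Ent}(G)+\mathsf P(\mathcal E^c)\,mD$. □

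**Lemma 5.** *Let $\mathcal A_n$ be regular, and let $g$ have finite entropy. If $m/L\to t\in(0,\infty)$, then $e_m/L\to\Phi(t)$.*

*Proof.* The density $\prod_ig_V(A\theta_i)$ is determined by $A_V$, so Gibbs' inequality gives $\mathsf{Ent}(\Theta^m|A_V)\ge mD(V)$. By (A.1),

$$0\le H(A_V|\Theta^m)\le H(A_V)+e_m-mD(V). \tag{A.4}$$

Together with (4.1), this proves $\liminf e_m/L\ge\Phi(t)$.

For the upper bound, first let $g$ be a trigonometric polynomial. Apply Lemma 4 with

$$\beta_V=e^{-(h(V)-\eta)L},\qquad\mathcal E=\{\pi_V(A_V)\le\beta_V\text{ for all }V\in\mathcal V\}. \tag{A.5}$$

Then $\mathsf P(\mathcal E)\to1$, and

$$\limsup e_m/L\le\max_{V\in\mathcal V}\{tp'\log\|g_V\|_p-h(V)\}+\eta .$$

As $p\downarrow1$ we have $p'\log\|g_V\|_p\to D(V)$. Letting also $\eta\downarrow0$ gives the bound.

For general $g$, let $g'$ be its convolution with a product Fejér kernel, and let $e_m'$ be the corresponding mixture entropy. Convolution commutes with $E_V$ and does not increase $\mathsf{Ent}$. Hence $\limsup e'_m/L\le\Phi(t)$.

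Put $\varepsilon=\|g-g'\|_1/2$, which we may assume lies in $(0,1)$. Write

$$g=(1-\varepsilon)g_0+\varepsilon g_1,\qquad g'=(1-\varepsilon)g_0+\varepsilon g_2,$$

where $(1-\varepsilon)g_0=\min(g,g')$. Independently of $A$, put each index $i\le m$ in a set $\Omega$ with probability $1-\varepsilon$, independently of the other indices. Generate $X$ by drawing from $g_0\circ A$ on $\Omega$ and from $g_1\circ A$ elsewhere. Generate $X'$ in the same way, with $g_2$ in place of $g_1$. The chain rule and (A.1) give

$$e_m\le\mathsf{Ent}(X|\Omega)\le\mathsf{Ent}(X_\Omega|\Omega)+\mathsf{Ent}(X_{\Omega^c}|X_\Omega,\Omega,A)=\mathsf{Ent}(X_\Omega|\Omega)+m\varepsilon\,\mathsf{Ent}(g_1)$$

and

$$\mathsf{Ent}(X_\Omega|\Omega)=\mathsf{Ent}(X'_\Omega|\Omega)\le\mathsf{Ent}(X'|\Omega)\le e'_m+mH_2(\varepsilon),$$

where $H_2$ is the binary entropy. Moreover

$$\varepsilon\,\mathsf{Ent}(g_1)\le\int(g-g')_+\log^+g-\varepsilon\log\varepsilon .$$

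As the degree of the Fejér kernel grows, $\varepsilon\to0$, and the last integral tends to zero by dominated convergence. Thus $e_m\le e'_m+\delta m$, where $\delta$ is arbitrarily small and does not depend on $m$ or $\mathcal A_n$. □

We recall a standard identity. Let $\bar f=\mathsf E[f_A|\mathcal F]$, and let $\tilde f$ be an $\mathcal F$-measurable density. Then

$$\mathsf E\,\mathsf{KL}(f_A\|\tilde f)=\mathsf E\,\mathsf{KL}(f_A\|\bar f)+\mathsf E\,\mathsf{KL}(\bar f\|\tilde f). \tag{A.6}$$

The Bayes risk $\mathsf E\,\mathsf{KL}(f_A\|\bar f)$ does not increase when $\mathcal F$ is enlarged. It equals $I(A;\Xi|\mathcal F)$, where $\Xi\sim f_A$ is independent of $\mathcal F$ given $A$. In particular, the Bayes risk from $m$ observations is

$$R_m=D-(e_{m+1}-e_m), \tag{A.7}$$

and it is nonincreasing in $m$.

The next lemma shows that, away from critical values, a small amount of extra information is of no help.

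**Lemma 6.** *In the setting of Lemma 5, let $t$ be noncritical, and put $V=V(t)$. Let $S$ be a discrete random variable with $H(S|\Theta^m)=o(L)$. Every density $\tilde f$ determined by $(\Theta^m,S)$ satisfies*

$$\mathsf E\,\mathsf{KL}(f_A\|\tilde f)\ge D-D(V)+\tfrac12\big(\mathsf E\|\tilde f-g_V\circ A\|_1\big)^2-o(1).$$

*Proof.* By (A.4), (4.1) and Lemma 5, $H(A_V|\Theta^m)=o(L)$. We may therefore enlarge $S$ to include $A_V$. Let $\bar f$ be the posterior mean given $(\Theta^m,S)$, and let $R'$ be its risk.

Choose $\delta>0$ so that $\Phi$ is affine on $[t,t+\delta]$. Draw $j=\lfloor\delta L\rfloor$ further observations $\Xi^j$, independent of $(\Theta^m,S)$ given $A$. By (A.7), Lemma 5 and the chain rule,

$$j\{D-D(V)\}+o(L)=I(A;\Xi^j|\Theta^m)\le H(S|\Theta^m)+I(A;\Xi^j|\Theta^m,S)\le o(L)+jR' .$$

Hence $R'\ge D-D(V)-o(1)$.

The density $g_V\circ A$ is determined by $S$, and its risk is exactly $D-D(V)$. So (A.6) and Pinsker's inequality give $\mathsf E\|\bar f-g_V\circ A\|_1\to0$. Applying (A.6) and Pinsker's inequality to $\tilde f$ completes the proof. □

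**Proof of Theorem 1** Choose $\delta\in(0,t)$ so that $\Phi$ has slope $D(V)$ on $[t-\delta,t+\delta]$. By (A.7) and Lemma 5, the averages of $R_m$ over $n-\delta L\le m<n$ and over $n\le m<n+\delta L$ both tend to $D-D(V)$. They enclose $R_n$, which proves the first claim. Lemma 6, with $S$ constant and $\tilde f=\bar f$, gives the second.

For any estimator, the conditional form of Jensen's inequality gives $\mathsf E\|\bar f-\tilde f\|_1\le\mathsf E\|f_A-\tilde f\|_1$. Therefore

$$2\,\mathsf E\|f_A-\tilde f\|_1\ge\mathsf E\|f_A-\bar f\|_1\to\|g-g_V\|_1 .\qquad\square$$

**Proof of Theorem 2** Put $m=\lfloor n/\rho\rfloor$ and $\tau=t/\rho$, and note that $n\asymp L$. We show that the selected estimate is almost determined by the first $m$ observations. It then cannot overfit the remaining ones, nor, by symmetry, any of them.

*Step 1: discretization.* Consider pairs $\sigma=(B,q)$, where $B$ has $k\le\log\log n$ rows and $q\in\mathcal Q_k$. Give $\sigma$ the density $\varphi_\sigma=q\circ B$ and the weight $w_\sigma=e^{-\mathsf{pen}(B)}/\#\mathcal Q_k$. By Lemma 1 the weights sum to at most one.

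Let $S$ be the pair that Lemma 2 assigns to $\hat f_\rho$. It is a symmetric function of the sample, and

$$\sup|\log\varphi_S-\log(\hat f_\rho+1/n)|=o(1) \tag{A.8}$$

uniformly over samples. By exchangeability, $\ell:=\mathsf E\log\varphi_S(\Theta_i)$ does not depend on $i\le n$. Also $|\ell|=O(\log n)$.

*Step 2: the selected criterion is large.* Compare the selected pair with $B=A_V$ and a fixed common concentration $\kappa\geq1$. By the law of large numbers and bounded convergence,

$$\mathsf E\,\mathsf{LCV}[A_V,\boldsymbol\kappa]\to\int\gamma_V\log(\gamma_V*K_{\boldsymbol\kappa}).$$

We claim that the lower limit of the right side, as $\kappa\to\infty$, is at least $D(V)$. This is trivial if $k=\dim V$ is zero. Otherwise we use a covering argument as in Devroye and Wagner (1980).

Divide $\mathbb T^k$ into $\lceil\sqrt\kappa\rceil^k$ equal cubes. On each cube, $\gamma_V*K_{\boldsymbol\kappa}$ is at least $c\kappa^{k/2}$ times the $\gamma_V$-mass of that cube. Hence $\int\gamma_V/(\gamma_V*K_{\boldsymbol\kappa})\le C$, and the negative part of $\log(\gamma_V*K_{\boldsymbol\kappa})$ is uniformly integrable under $\gamma_V$. Since $\gamma_V*K_{\boldsymbol\kappa}\to\gamma_V$ in $L_1$, Fatou's lemma proves the claim.

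The kernel is largest at the origin, so $\hat f(\Theta_i)\ge\hat f_{-i}(\Theta_i)$. With (A.8), this gives $\ell\ge\mathsf E\,\mathsf{LCV}[\hat B,\hat{\boldsymbol\kappa}]-o(1)$. Maximality in (3.1), Definition 4 *ii)* and Lemma 5 now yield

$$m\ell-\mathsf E\,\mathsf{pen}(\hat B)\ge L\{\tau D(V)-h(V)\}-o(L)=e_m-o(L). \tag{A.9}$$

*Step 3: the converse bound limits the criterion.* For $j\le n$, the function

$$\Pi_j(\theta_1,\dots,\theta_j)=\sum_\sigma w_\sigma\prod_{i\le j}\varphi_\sigma(\theta_i)$$

has integral at most one. Hence $\mathsf E\log\Pi_j(\Theta^j)\le e_j$. The numbers $w_\sigma\prod_{i\le j}\varphi_\sigma(\Theta_i)/\Pi_j(\Theta^j)$ form a probability distribution on $\sigma$ that is determined by $\Theta^j$. Gibbs' inequality gives

$$H(S|\Theta^j)\le\mathsf E\,\mathsf{pen}(\hat B)+o(n)-j\ell+e_j .$$

Combining this with (A.9), we obtain

$$0\le H(S|\Theta^j)\le(m-j)\ell-(e_m-e_j)+o(L).$$

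Take first $j=m$. Then take $j=m-\lfloor\delta L\rfloor$, where $\delta\in(0,\tau)$ is such that $\Phi$ is affine on $[\tau-\delta,\tau]$, and use Lemma 5. These two choices give

$$H(S|\Theta^m)=o(L),\qquad\liminf\ell\ge D(V). \tag{A.10}$$

*Step 4: each observation has little influence.* Given $A$, the observations are independent. By symmetry and the chain rule,

$$(n-m)\,I(S;\Theta_1|A)\le\sum_{i=m+1}^nI(S,\Theta^{i-1};\Theta_i|A)=\sum_{i=m+1}^nI(S;\Theta_i|A,\Theta^{i-1})\le H(S|\Theta^m).$$

Since $\rho>1$, we have $n-m\asymp L$. Thus $\iota:=I(S;\Theta_1|A)\to0$.

*Step 5: passage to a new observation.* We follow the mutual information method of Xu and Raginsky (2017) and Bu et al. (2020). Put

$$\varphi^\varepsilon=(1-\varepsilon)\varphi_S+\varepsilon,\qquad\psi=\log(\varphi^\varepsilon/f_A),$$

and let $\Xi$ be a new observation. The divergence of the law of $(A,S,\Theta_1)$ from that of $(A,S,\Xi)$ is $\iota$. For $0<\lambda\le1$, the Donsker–Varadhan inequality gives

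$$\lambda\,\mathsf E\psi(\Theta_1)\le\iota+\log\mathsf Ee^{\lambda\psi(\Xi)} .$$

Let $Z=\log^+\{f_A(\Xi)/\varepsilon\}$. This variable is integrable, and its law does not depend on $n$. Since $\psi(\Xi)\ge-Z$,

$$e^{\lambda\psi(\Xi)}\le1+\lambda\psi(\Xi)+\lambda^2e^{\psi(\Xi)}+\min(\lambda Z,\lambda^2Z^2).$$

Also $\mathsf Ee^{\psi(\Xi)}\le1$. It follows that

$$\mathsf E\psi(\Theta_1)\le\mathsf E\psi(\Xi)+\iota/\lambda+\lambda+\mathsf E\min(Z,\lambda Z^2).$$

The left side is at least $\ell-D+\log(1-\varepsilon)$, and $\mathsf E\psi(\Xi)=-\mathsf E\,\mathsf{KL}(f_A\|\varphi^\varepsilon)$. Let $n\to\infty$ and then $\lambda\downarrow0$. By (A.10),

$$\limsup\mathsf E\,\mathsf{KL}(f_A\|\varphi^\varepsilon)\le D-D(V)-\log(1-\varepsilon). \tag{A.11}$$

By (A.8), the ratio of $\varphi^\varepsilon$ to $(1-\varepsilon)\hat f_\rho+\varepsilon$ tends to one uniformly. This proves the Kullback–Leibler bound.

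Finally, (A.10) allows us to apply Lemma 6 at $\tau$, with $\tilde f=\varphi^\varepsilon$. Together with (A.11) it gives

$$\limsup\mathsf E\|\varphi^\varepsilon-g_V\circ A\|_1\le\{-2\log(1-\varepsilon)\}^{1/2}.$$

Since $\|\varphi^\varepsilon-\hat f_\rho\|_1\le2\varepsilon+o(1)$, letting $\varepsilon\downarrow0$ completes the proof. □

**Proof of Theorem 3** Removing $\lceil\sqrt n\rceil$ observations does not change the limit of $n/L$. By Theorem 2 and Lemma 3,

$$\sup_j|c_j(\hat f_\rho)-c_j(f_A)|\le\|\hat f_\rho-f_A\|_1\to0$$

in probability. Since $\|\hat f_\rho\|_2^2\le n$, at most $n\log^2n$ vectors $j$ have $|c_j(\hat f_\rho)|\ge1/\log n$. Apply Hoeffding's inequality to the observations set aside. With probability tending to one, all these vectors satisfy $|\tilde c_j-c_j(f_A)|<1/\log n$. Every listed $j$ is then a frequency of $f_A$, so $j=uA$ for a frequency $u$ of $g$.

Choose $\alpha>0$ such that $\{u\neq0:|c_u(g)|\ge2\alpha\}$ generates $\mathbb Z^r$. With probability tending to one, all the corresponding vectors $uA$ are listed. The list then generates $\mathbb Z^rA$, and $J_0=U_0A$, where the rows of $U_0$ are distinct members of $\{u:|c_u(g)|\ge\alpha\}$. This set is finite by the Riemann–Lebesgue lemma.

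The rows of $XJ_0$ form a basis exactly when $XU_0\in GL_r(\mathbb Z)$, a condition that does not involve $A$. So the least possible $|X|$ is bounded, and $U=XU_0$ lies in a finite set $\mathcal U$ depending only on $g$.

Fix $U\in\mathcal U$. The integrated squared error of $\hat f(\cdot\,;UA,\boldsymbol\kappa)$ equals that of the product kernel estimator of $g\circ U^{-1}$ on $\mathbb T^r$, based on the points $UA\Theta_i$. Since $|1-c_u(K_{\boldsymbol\kappa})|\le C|u|^2/\kappa$, the integrated squared bias is $O(\kappa^{-2})$. The integrated variance is at most $K_{\boldsymbol\kappa}(0)/n=O(\kappa^{r/2}/n)$. Summing over $\mathcal U$ and applying Markov's inequality proves the rate. □

**Proof of Theorem 4** Put $T=\lfloor b_n/2\rfloor$ and $M=\lfloor T^{n/d}\rfloor$, and divide $\mathbb T^n$ into $T^n$ equal cubes. There are more than $T^n$ vectors $v\in\{0,\dots,M\}^d$. By Dirichlet's box principle, two of them place $(v\cdot\Theta_i)_{i\le n}$ in the same cube. Their difference $b\ne0$ has $|b|\le M$, and every $b\cdot\Theta_i$ lies within $2\pi/T$ of zero.

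The pair $(b,\kappa)$ with $\kappa=T^2$ is admissible for large $n$, and

$$\mathsf{LCV}[b,\kappa]\ge\log K_\kappa(0)-\tfrac12\kappa(4\pi/T)^2\ge\log T-C .$$

Its penalty satisfies

$$\mathsf{pen}(b)\le d\log(5M)+O(\log n)\le n\log T+O(n).$$

So the supremum of (3.1) is at least $(1-\rho-o(1))\log n$. The same lower bound then holds for $n^{-1}\sum_i\log\hat f(\Theta_i)$.

For the chosen pair $(B,\boldsymbol\kappa)$, Lemma 2 *i)* and the bound $\kappa^{1/2}\int|y|K_\kappa\le C$ give

$$\begin{aligned}\int\hat f\log(\hat f+1/n)&=\frac1n\sum_i\int K_{\boldsymbol\kappa}(y)\log\{\hat\gamma(B\Theta_i+y)+1/n\}\,dy\\&\ge\frac1n\sum_i\log\hat f(\Theta_i)-Ck\sqrt{\log n}\\&\ge(1-\rho-o(1))\log n .\end{aligned}$$

Let $G=\{\hat f>\log n\}$. The left side is at most $\log(n+1)\int_G\hat f+\log(1+\log n)$, so $\int_G\hat f\ge1-\rho-o(1)$.

On the other hand, $G$ has measure at most $1/\log n$. Under the uniform law, $f_A$ has the same distribution as the fixed integrable function $g$. Hence $\int_Gf_A\to0$. The result follows from $\|\hat f-f_A\|_1\ge2\int_G(\hat f-f_A)$. □

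**Proof of Theorem 5** The upper bound is standard. For any finite set $\mathcal P$ of densities, the progressive mixture estimator has Kullback–Leibler risk at most

$$\min_{q\in\mathcal P}\mathsf{KL}(f\|q)+\frac{\log\#\mathcal P}{n+1}$$

at every $f$ (Yang and Barron, 1999; Catoni, 2004). The class $\mathcal H$ contains an $\varepsilon$-net for the supremum norm with $\exp\{O(\varepsilon^{-r/\beta})\}$ elements. On $\mathcal H$ we have $\mathsf{KL}(g\|g')\le2\|g-g'\|_\infty^2$. Compose the net with all of $\mathcal A_n$, and take $\varepsilon=n^{-1/(2\beta+r)}$. The resulting risk is at most $L/n+O(n^{-2\beta/(2\beta+r)})=(1+o(1))L/n$.

For the lower bound, choose $N\geq1$ with $1/(2N+1)\le\inf_{V\ne\{0\}}h(V)$. Let $\chi$ be the real function $\sum_{0<|u|\le N}e^{iu\cdot y}$, normalized so that $\|\chi\|_2=1$. A proper subspace contains at most a fraction $1/(2N+1)$ of these frequencies. Therefore $\|E_V\chi\|_2^2\le h(V)$ for every $V$.

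Fix $\delta\in(0,1/2)$, and put

$$g=1+a\chi,\qquad a^2=\frac{2(1-\delta)L}n,\qquad m=\lfloor(1+\delta)n\rfloor,\qquad p=\frac1{1-\delta^2},$$

with $a>0$. Then $g\in\mathcal H$ for large $n$. Taylor expansion gives $D=a^2/2+O(a^3)$ and

$$mp'\log\|g_V\|_p=\tfrac12mpa^2\|E_V\chi\|_2^2+O(ma^3)\le h(V)L+o(L).$$

Neither $\mathcal V$ nor the constant in Lemma 4 depends on $n$. Apply that lemma with the choices (A.5). Since $\log n=o(L)$, $mD=O(L)$ and $\eta$ is arbitrary, we get $e_m=o(L)$.

By (A.7), the increments of $e_j$ are nondecreasing. So $e_{n+1}-e_n\le e_m/(m-n)=o(L/n)$, and

$$R_n=(1-\delta+o(1))\,L/n .$$

The minimax risk is at least this Bayes risk, and $\delta$ is arbitrary. □
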